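# A Short Proof for Dynamic Fair Division with Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $T$ indivisible items must be divided online among $n$ additive agents. Values are i.i.d. from an unknown continuous distribution, and the algorithm sees only how agents rank each new item among items they already hold. Benadè, Halpern, and Psomas proved that an epoch-based algorithm is envy-free and obtains a $(1-\varepsilon)$ fraction of the optimal welfare with probability $1-\exp(-\Omega(T^{1/10}))$. We give a short proof of this theorem, for the same algorithm, from the weak law of large numbers and Hoeffding's inequality. The proof improves $T^{1/10}$ to $T^{1/9}$ and also covers correlated agents, with no density assumptions. A separate refinement shows that the failure probability in the i.i.d. model is $\exp(-\Theta(T^{5/9}))$.

**Keywords:** online allocation • envy-freeness • ordinal information

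## 1. Introduction

A food rescue service must place each donation as soon as it arrives. Over time, it would like donations to go where they are valued most, and it would like no recipient to envy another. When values are i.i.d. and observable, one rule does both: giving each item to the agent who values it most maximizes welfare and is envy-free with high probability (Dickerson et al. 2014).

Recipients, however, can compare donations more easily than they can price them. The main theorem of Benadè et al. (2025, Theorem 2) shows that comparisons suffice. Their algorithm periodically hands every agent a fresh set of reference items, and gives each subsequent item to the agent who ranks it best against her own set. Most of their analysis goes into certifying that all sufficiently late reference sets are accurate. In this paper, we ask whether that step is needed.

### 1.1. Our Contribution

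We prove the theorem without certifying any reference set (Theorem 1). The argument rests on two observations. First, by the law of large numbers, the *expected* fraction of misallocated items tends to zero. Second, the algorithm discards its reference sets after each epoch, so epochs are independent. As each epoch is only an $O(T^{-1/9})$ fraction of the horizon, Hoeffding's inequality with *one summand per epoch* bounds the failure probability by $\exp(-\Omega(T^{1/9}))$. Sections 3 and 4 contain the entire proof.

For comparison, the original proof approximates every agent's distribution uniformly through the Dvoretzky–Kiefer–Wolfowitz inequality, and controls the gap between the top two quantiles through its Beta distribution. It then tunes an accuracy and a confidence parameter for each epoch, and bounds the mistakes in five categories of items. We need none of these steps. They yield an explicit $O(T^{15/16})$ bound on the number of mistakes, but the theorem requires only a bound of $\delta T$ for a small constant $\delta$, which is what we prove.

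Two further results follow the main proof and are not used in it. The argument applies to exchangeable values, which removes the support and density assumptions from the common-noise theorem of Benadè et al. (Theorem 2). Replacing Hoeffding's inequality with a bounded-differences argument gives the exact exponent, $5/9$ (Theorem 3).

### 1.2. Related Work

The closest work is Benadè et al. (2025) and its conference version (Benadè et al. 2022), and we know of no proof of their theorem other than their own. The model and the algorithm are theirs. So is the plan of comparing the algorithm with an ideal rule whose fairness survives a few mistakes, and our final deduction follows theirs. The fairness of the ideal rule is essentially due to Dickerson et al. (2014), and we reprove it by a standard symmetry argument. Our contribution is the way the mistakes are bounded.

Later work on stochastic fair division considers online envy minimization with observed values (Halpern et al. 2025), noisy cardinal reports (Dang et al. 2026), and strategic agents (Halpern et al. 2026). These papers analyze different algorithms under different information. Serving the agent with the best empirical quantile has also been studied in wireless scheduling (Bonald 2004, Patil and de Veciana 2009).

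Our tools are classical. Grouping dependent terms into independent blocks is the most elementary case of concentration for partly dependent sums (see Janson 2004). The ramp function in Section 6 is borrowed from margin bounds in learning theory (e.g., Koltchinskii and Panchenko 2002).

## 2. Preliminaries

There are $n\ge2$ agents. In each round $t=1,2,\dots$, item $t$ arrives and is assigned permanently to one of them. Agent $i$ has value $v_{i,t}\in[0,1]$ for it, and value $v_i(S)=\sum_{t\in S}v_{i,t}$ for a set $S$. An allocation $\boldsymbol A=(A_1,\dots,A_n)$ at time $T$ is a partition of the first $T$ items.

In the **i.i.d. model**, all values are drawn independently from an unknown distribution with continuous CDF $F$. The *quantiles* $Q_{i,t}=F(v_{i,t})$ are then independent and uniform on $[0,1]$. Let $w_t$ be the agent with the highest value for item $t$, taking the lowest index in the null event of a tie. Almost surely, the $n$ quantiles of item $t$ are distinct, and the largest belongs to $w_t$.

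As in Benadè et al. (2025), asymptotic statements are for $T\to\infty$, with $n$, $F$, and $\varepsilon$ fixed.

### 2.1. Ordinal Information

The algorithm never observes values. It may ask agent $i$ for the rank of the current item $t$ relative to a set $G$ of items she holds. This is equivalent to asking for the *empirical quantile*
$$\hat Q_{i,t}=\frac{|\{s\in G: v_{i,s}<v_{i,t}\}|}{|G|}.$$

### 2.2. Efficiency and Fairness Notions

The *welfare* of $\boldsymbol A$ is $\mathsf{sw}(\boldsymbol A)=\sum_i v_i(A_i)$. It is maximized by the allocation $\boldsymbol A^*$ that gives each item $t$ to $w_t$. We call $\boldsymbol A$ an *$\alpha$ approximation to welfare* if $\mathsf{sw}(\boldsymbol A)\ge\alpha\cdot\mathsf{sw}(\boldsymbol A^*)$, and *envy-free* if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$.

### 2.3. Concentration

We use the inequality of Hoeffding (1963). If $X$ is a sum of independent random variables taking values in intervals of lengths $L_1,\dots,L_m$, then for every $a>0$, each of $\Pr[X-\mathbb E[X]\ge a]$ and $\Pr[X-\mathbb E[X]\le-a]$ is at most $\exp(-2a^2/\sum_k L_k^2)$.

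## 3. The Ideal Quantile-Based Algorithm

An algorithm with access to the true quantiles could produce $\boldsymbol A^*$. We first check that this allocation is envy-free by a linear margin.

**Lemma 1** (Essentially Dickerson et al. 2014)**.** *There is a constant $c>0$ such that, with probability at least $1-n^2\exp(-c^2T/2)$,*
$$v_i(A_i^*)\ge v_i(A_j^*)+cT\qquad\text{for all } i\ne j. \tag{1}$$

**Proof.** Fix $i\neq j$. The difference $v_i(A_i^*)-v_i(A_j^*)$ is the sum of the $T$ i.i.d. variables
$$X_t=v_{i,t}\,\mathbb I[w_t=i]-v_{i,t}\,\mathbb I[w_t=j]\in[-1,1].$$
Exchanging agents $i$ and $j$ preserves the distribution of the values, so $\mathbb E[v_{i,t}\,\mathbb I[w_t=j]]=\mathbb E[v_{j,t}\,\mathbb I[w_t=i]]$. Hence
$$\mathbb E[X_t]=\mathbb E\big[(v_{i,t}-v_{j,t})\,\mathbb I[w_t=i]\big].$$
This is positive, because the event $w_t=i$ has probability $1/n$ and $v_{i,t}>v_{j,t}$ almost surely on it. By symmetry it is the same for every pair; call it $2c$. Hoeffding's inequality gives $\Pr[\sum_tX_t<cT]\le\exp(-c^2T/2)$, and a union bound over pairs finishes the proof. □

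## 4. Unbounded Memory in the i.i.d. Model

The following is Theorem 2 of Benadè et al. (2025), with $T^{1/9}$ in place of $T^{1/10}$.

**Theorem 1.** *Fix $\varepsilon>0$. In the i.i.d. model, with probability $1-\exp(-\Omega(T^{1/9}))$, the allocation of Algorithm 1 at time $T$ is both envy-free and a $(1-\varepsilon)$ approximation to welfare.*

**Algorithm 1** (Benadè et al. 2025)**.** For each epoch $k=1,2,\dots$:

- **Sampling phase** ($nk^4$ rounds). Deal the items to the agents in cyclic order. Let $G_i^k$ be the set of $k^4$ items dealt to agent $i$.
- **Ranking phase** ($k^8$ rounds). Give each item $t$ to an agent $i$ whose empirical quantile $\hat Q_{i,t}$ relative to $G_i^k$ is largest. Ties may be broken in any way.

Let $k(t)$ be the epoch containing round $t$, and let $K=k(T)$. Since $\sum_{k<K}k^8\le T\le(n+1)K^9$, we have $K=\Theta(T^{1/9})$. Thus each of the first $K$ epochs has $O(T^{8/9})$ rounds, and the number $S$ of sampling rounds up to time $T$ is at most $nK^5=O(T^{5/9})$.

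**Definition 1.** Round $t$ is *good* if it is a ranking round and $\hat Q_{w_t,t}>\hat Q_{j,t}$ for every $j\ne w_t$. Otherwise it is *bad*. Let $B$ be the number of bad rounds among the first $T$.

In a good round, the item goes to $w_t$ regardless of the tie-breaking rule.

**Lemma 2.** *For every fixed $\delta>0$, we have $\Pr[B>\delta T]\le\exp(-\Omega(T^{1/9}))$.*

**Proof.** We first bound the mean. All ranking rounds $t$ of epoch $k$ are bad with the same probability, say $p_k$. Condition on the values of item $t$. Almost surely, its two largest quantiles differ by some $\Delta>0$. The sets $G_i^k$ are fixed in advance, so $k^4\hat Q_{i,t}$ is conditionally binomial with parameters $k^4$ and $Q_{i,t}$. By the weak law of large numbers, the conditional probability that $|\hat Q_{i,t}-Q_{i,t}|<\Delta/2$ for all $i$ tends to one as $k\to\infty$, and in that event the round is good. The distribution of the values we conditioned on does not depend on $k$, so bounded convergence gives $p_k\to0$. Therefore
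$$\mathbb E[B]\le S+\sum_{t\le T}p_{k(t)}=o(T).$$

Now suppose that epoch $k$ contains $L_k$ of the first $T$ rounds, and that $B_k\in[0,L_k]$ of these are bad. The variable $B_k$ is determined by the values of the items in epoch $k$, so $B_1,\dots,B_K$ are independent. Moreover, $\sum_kL_k^2\le T\max_kL_k=O(T^{17/9})$. Once $T$ is large enough that $\mathbb E[B]\le\delta T/2$, Hoeffding's inequality applied to $B=\sum_kB_k$ gives
$$\Pr[B>\delta T]\le\exp\left(-\frac{\delta^2T^2}{2\sum_kL_k^2}\right)=\exp(-\Omega(T^{1/9})).\qquad\square$$

**Proof of Theorem 1.** We may assume $\varepsilon<1$. By Lemmas 1 and 2, with probability $1-\exp(-\Omega(T^{1/9}))$, both (1) and $B\le\varepsilon cT/2$ hold. Suppose they do. The algorithm's allocation $\boldsymbol A$ differs from $\boldsymbol A^*$ on at most $B$ items, each worth at most one to any agent. So for all $i\ne j$,
$$v_i(A_i)-v_i(A_j)\ge cT-2B\ge0.$$
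Inequality (1) also gives $\mathsf{sw}(\boldsymbol A^*)\ge v_1(A_1^*)\ge cT$, and hence
$$\mathsf{sw}(\boldsymbol A)\ge\mathsf{sw}(\boldsymbol A^*)-B\ge(1-\varepsilon)\,\mathsf{sw}(\boldsymbol A^*).\qquad\square$$

**Remark.** The proof needs no rate for $p_k\to0$, but one is easy to supply if explicit constants are wanted. Given the values of item $t$, the difference $\hat Q_{i,t}-\hat Q_{j,t}$ has mean $d=Q_{i,t}-Q_{j,t}$ and variance at most $k^{-4}$. By Chebyshev's inequality, it fails to have the sign of $d$ with probability at most $\min\{1,k^{-4}d^{-2}\}$. Since $|d|$ has density at most $2$, this averages to at most $4/k^2$. Summing over unordered pairs gives $p_k\le2n^2/k^2$.

## 5. Agents with Correlated Values

Benadè et al. (2025, Theorem 5) also treat values that are the sum of a common value for the item and independent, identically distributed noise for each agent. They assume that both distributions have interval support and densities bounded above and away from zero. With longer phases and a new accuracy analysis, they obtain failure probability $\exp(-\Omega(T^{1/14}))$. Our proof covers this model whenever the noise distribution is continuous, as a special case of the following.

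**Theorem 2.** *Suppose the vectors $(v_{1,t},\dots,v_{n,t})\in[0,1]^n$ are i.i.d. across rounds. Suppose also that their distribution is invariant under permuting the agents, has a continuous marginal CDF $F$, and satisfies $\Pr[v_{1,t}=v_{2,t}]=0$. Then the conclusion of Theorem 1 holds.*

**Proof.** Lemma 1 uses only independence across rounds, symmetry among agents, and the absence of ties. Lemma 2 uses independence across rounds, the common marginal $F$, and the fact that an item's quantiles are almost surely distinct. Only the last fact needs checking. If $v_{i,t}\ne v_{j,t}$ but $F(v_{i,t})=F(v_{j,t})$, then $v_{i,t}$ lies in a maximal nondegenerate interval on which $F$ is constant. There are countably many such intervals, and each has probability zero. The deduction of Theorem 1 from the two lemmas is unchanged. □

The same proof applies to their longer phases, of $nk^6$ and $k^{12}$ rounds. There $K=\Theta(T^{1/13})$, $S=o(T)$, and $\max_kL_k=O(T^{12/13})$, so the failure probability is $\exp(-\Omega(T^{1/13}))$.

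## 6. The Exact Failure Exponent

Treating an epoch as a single summand keeps the proof short, but ignores the independence inside it. By using that independence, we show that the logarithm of the failure probability has the same order as the number of sampling rounds.

**Theorem 3.** *Fix $\varepsilon>0$. In the i.i.d. model, the probability that Algorithm 1 fails at least one of the two guarantees of Theorem 1 at time $T$ is $\exp(-\Theta(T^{5/9}))$.*

We use the inequality of McDiarmid (1989). If $Z$ is a function of independent random vectors, and changing the $t$-th vector alone changes $Z$ by at most $b_t$, then $\Pr[Z-\mathbb E[Z]\ge a]\le\exp(-2a^2/\sum_tb_t^2)$ for every $a>0$.

**Proof.** *Upper bound.* It suffices to prove Lemma 2 with exponent $5/9$. Let $\Delta>0$ be the gap between the two largest quantiles of a random item. Choose $\eta>0$ with $\Pr[\Delta<\eta]\le\delta/4$, and let
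$$\varphi(x)=\min\{1,\max\{0,1-x/\eta\}\}.$$
For a ranking round $t$, put $\hat\Delta_t=\hat Q_{w_t,t}-\max_{j\ne w_t}\hat Q_{j,t}$. Let $Z$ be the sum of $\varphi(\hat\Delta_t)$ over the ranking rounds $t\le T$. Each bad ranking round contributes one to $Z$, so $B\le S+Z$.

As in Lemma 2, the law of large numbers and bounded convergence show that $\mathbb E[\varphi(\hat\Delta_t)]$ tends to $\mathbb E[\varphi(\Delta)]\le\delta/4$. For large $T$ we thus have $S+\mathbb E[Z]\le\delta T/2$, so $B>\delta T$ implies $Z-\mathbb E[Z]\ge\delta T/2$.

Changing the value vector of a ranking round changes $Z$ by at most one. Changing that of a sampling round in epoch $k$ moves at most $k^8$ of the $\hat\Delta_t$, each by at most $k^{-4}$, and so changes $Z$ by at most $k^4/\eta$. Hence
$$\sum_tb_t^2\le T+\sum_{k\le K}nk^4\cdot\frac{k^8}{\eta^2}=O(T^{13/9}),$$
and McDiarmid's inequality gives $\Pr[B>\delta T]\le\exp(-\Omega(T^{5/9}))$.

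*Lower bound.* Let $\mu=\mathbb E[v_{1,1}]>0$ and $\rho=\mu/(8n)$. Let $\mathcal E$ be the event that $Q_{1,s}>1-\rho$ and $Q_{2,s}<\rho$ in every sampling round $s\le T$. Then $\Pr[\mathcal E]=\rho^{2S}$.

Call a ranking round $t\le T$ *exceptional* if $Q_{1,t}\ge1-\rho$ or $Q_{2,t}\le\rho$, which has probability at most $2\rho$. On $\mathcal E$, every other ranking round $t\le T$ has $\hat Q_{1,t}=0$ and $\hat Q_{2,t}=1$, so its item does not go to agent 1.

Let $\mathcal E'$ be the event that at most $3\rho T$ rounds are exceptional, and that agent 1 has total value at least $\mu T/2$ for the items of the ranking rounds up to time $T$. This event is independent of $\mathcal E$, and its probability tends to one by the law of large numbers. On $\mathcal E\cap\mathcal E'$, for large $T$,
$$v_1(A_1)\le S+3\rho T<4\rho T=\frac{\mu T}{2n}\le\frac1n\sum_jv_1(A_j),$$
so agent 1 envies someone. For large $T$, this happens with probability at least $\rho^{2S}/2=\exp(-O(T^{5/9}))$. □

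## 7. Conclusion

The guarantees of Algorithm 1 follow from two properties: a single late ranking decision is likely to be correct, and the run splits into independent epochs that are short relative to the horizon. No rate of learning is required. Theorem 3 determines the failure exponent for this particular algorithm. We leave open the best exponent achievable by any algorithm that ranks new items only against those an agent already holds.

## References

Benadè G, Halpern D, Psomas A (2022) Dynamic fair division with partial information. *Adv. Neural Inform. Processing Systems* 35.

Benadè G, Halpern D, Psomas A (2025) Dynamic fair division with partial information. *Oper. Res.* 73(4):1876–1896.

Bonald T (2004) A score-based opportunistic scheduler for fading radio channels. *Proc. European Wireless*.

Dang T, Halpern D, Makur A, Psomas A, Singh J, Verma P (2026) Fair division under inaccurate preferences. Preprint, arXiv:2602.24169.

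Dickerson JP, Goldman J, Karp J, Procaccia AD, Sandholm T (2014) The computational rise and fall of fairness. *Proc. 28th AAAI Conf. Artificial Intelligence*, 1405–1411.

Halpern D, Psomas A, Verma P, Xie D (2025) Online envy minimization and multicolor discrepancy: Equivalences and separations. Preprint, arXiv:2502.14624.

Halpern D, Psomas A, Zhang S (2026) Truthful fair division under stochastic valuations. Preprint, arXiv:2602.12359.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301):13–30.

Janson S (2004) Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24(3):234–248.

Koltchinskii V, Panchenko D (2002) Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.* 30(1):1–50.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics, 1989* (Cambridge University Press, Cambridge, UK), 148–188.

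Patil S, de Veciana G (2009) Measurement-based opportunistic scheduling for heterogenous wireless systems. *IEEE Trans. Comm.* 57(9).
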